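\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\BR{{\mathbb R}}
\def\BZ{{\mathbb Z}}
\def\tr{\operatorname{tr}}

\begin{document}
\title{The exact accuracy of the change point test based on method of moment estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The null distribution of the change point statistic of Negri and Nishiyama is compared with its Brownian bridge approximation. For every distribution and every sample size, the Kolmogorov distance is shown to lie between two constant multiples of the expected sum of the cubed norms of the standardized residuals. The constants depend only on the dimension. It follows that the Brownian limit holds exactly in the generalized domain of attraction of the normal law, and that the best possible rate $n^{-1/2}$ is attained exactly when the third moment is finite. Two parametric examples are given.
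\end{abstract}

\section{Introduction}

Deciding whether a sequence of observations comes from a single distribution is a basic statistical problem, with applications ranging from process monitoring to econometrics. Tests built on cumulative sums go back to Page \cite{Page}, and their asymptotic theory is collected in Cs\"org\H{o} and Horv\'ath \cite{CH}. For parametric models, Horv\'ath and Parzen \cite{HP} cumulated the scores at the maximum likelihood estimator. Negri and Nishiyama \cite{NN} replaced the scores by moment equations. Both tests take their critical values from a Brownian bridge.

Our purpose is to determine how accurate this approximation is for the second test. Let $X_1,\ldots,X_n$ be independent copies of $X$, let $\psi$ take values in $\BR^d$, and put $e(\theta)=E_\theta\psi(X)$. The statistic is
\begin{equation}\label{stat}
{\cal T}_n=n\sup_{t\in[0,1]}\BZ_n(t,\widehat\theta_n)^\top\widehat\Sigma_n^{-1}\BZ_n(t,\widehat\theta_n),
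\qquad
\BZ_n(t,\theta)=\frac1n\sum_{k=1}^{[tn]}(\psi(X_k)-e(\theta)),
\end{equation}
where $\widehat\theta_n$ is the moment estimator and $\widehat\Sigma_n$ is the sample covariance matrix of the $\psi(X_k)$. Theorem 4.5 of \cite{NN} assumes finite second moments and regularity of the model, and gives
\begin{equation}\label{limit}
{\cal T}_n\to^d\sup_{t\in[0,1]}|B(t)|^2,
\end{equation}
where $B$ is a standard $d$-dimensional Brownian bridge. (The square is missing from the display of that theorem, but it appears in the introduction of \cite{NN}.)

Finite variance is known to be unnecessary for limits of this kind. Cs\"org\H{o}, Szyszkowicz and Wang \cite{CSW03,CSW08} proved self-normalized invariance principles in the domain of attraction of the normal law. Martsynyuk \cite{Mar} treated vectors in the generalized domain of attraction of the normal law (GDAN). Converse theorems were obtained by Gin\'e, G\"otze and Mason \cite{GGM} for Student's statistic, and by Gin\'e and G\"otze \cite{GG} and Wang and Zhou \cite{WZ} for its multivariate versions. These converses use the law of the normalized total sum, which is removed in \eqref{stat}. For limits of cumulative sum statistics under stable attraction, see Aue, Berkes and Horv\'ath \cite{ABH}.

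As for rates, Nagaev \cite{Nag} obtained the order $n^{-1/2}$ for boundary crossing by a real random walk with known variance and finite third moment. Correction terms were derived by Siegmund \cite{Sie} and Keener \cite{Kee} under stronger conditions. Strong approximations, such as those of Einmahl \cite{Ein}, cover vectors, but they lose a power of $n$ under a third moment and a logarithm under exponential moments. For a single studentized sum, see Bentkus and G\"otze \cite{BG} and Hall and Wang \cite{HW}.

Let $\Delta_n$ be the Kolmogorov distance between the two sides of \eqref{limit}. Our main result, Theorem \ref{main}, states that for every distribution and every $n$
\[
c_d\,E\sum_{k=1}^n|a_k|^3\ \le\ \Delta_n\ \le\ C_d\,E\sum_{k=1}^n|a_k|^3,
\qquad a_k=(n\widehat\Sigma_n)^{-1/2}(\psi(X_k)-e(\widehat\theta_n)),
\]
where the sum is read as $1$ when $\widehat\Sigma_n$ is singular. No moment, smoothness or non-lattice condition is imposed. Unlike the classical Berry--Esseen bound, this one has the correct order for each individual distribution. For a nondegenerate law we deduce in Theorem \ref{cor} that \eqref{limit} holds if and only if $\psi(X)\in{\rm GDAN}$, and that $\Delta_n=O(n^{-1/2})$ if and only if $E|\psi(X)|^3<\infty$. The slower power rates are characterized as well. To our knowledge the two-sided bound and these converses are new even for $d=1$. The constants are not explicit.

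We expand the Brownian exit probability along the path of the partial sums. This method, the resulting third moment and overshoot terms, and the use of the time spent near the boundary are found in \cite{Kee} for real random walks. To handle studentization, we let the exit probability depend on the covariance of the observations not yet summed. The lower bound needs a further argument, which shows that the errors caused by observations of different sizes cannot cancel.

Section \ref{not} fixes the notation and lists the known results that we use. Section \ref{mme} expresses the statistic through the standardized residuals. In Section \ref{cpp}, Subsections \ref{s1}--\ref{s3} contain the preliminary lemmas and Subsection \ref{s4} contains the main theorems. Section \ref{ex} gives the examples.

\section{Notation}\label{not}

The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and $\|g\|=\sup_{t\in[0,1]}|g(t)|$. Inequalities between symmetric matrices refer to quadratic forms. We write $E[\xi;F]=E[\xi1_F]$. Unless otherwise stated, the positive constants $c,C,m$ and the constants in $O(\cdot)$ depend only on $d$, and they may change from line to line.

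The variables $U,U_1,U_2,\ldots$ are independent, uniform on $[0,1]$, and independent of $B$ and of the data. Put $J(t)=1\{U\le t\}-t$, and define $J_i$ from $U_i$ in the same way. The process $J(t)/(1-t)$ is a martingale. Up to the continuity convention, $J(1-\cdot)$ has the law of $-J$. The vector $\vartheta$ is uniform on the unit sphere of $\BR^d$, with first coordinate $\vartheta_1$. Finally, $Q(x)=P(\|B\|>x)$.

A law on $\BR^d$ is \emph{full} if no affine hyperplane supports it. It belongs to GDAN if its i.i.d.\ sums, after deterministic centering and matrix normalization, converge to the standard normal law. Besides standard martingale inequalities, Schilder's theorem and the parabolic Schauder estimates, we use the following facts.

\begin{itemize}
\item[(F1)] $Q$ is continuous, and $Q(x)\sim Cx^{d-1}e^{-2x^2}$ as $x\to\infty$. See \cite{GS,PY}.
\item[(F2)] If a triangular array of deterministic vectors satisfies $\max_i|a_i|\to0$ and $\sum_ia_ia_i^\top\to A$, then $\sum_ia_iJ_i\to^dA^{1/2}B$ in $D[0,1]$. This is the invariance principle for weighted empirical processes \cite[Chapter 3]{SW}, combined with Lindeberg's theorem for the joint law of the coordinates.
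\item[(F3)] For real $\lambda$ and $0<t<1$,
\[
\log Ee^{\lambda J(t)}\le\frac{\lambda^2(1-2t)}{4\log((1-t)/t)}\le\frac{\lambda^2}{8}\{1-(t-\tfrac12)^2\}.
\]
The first inequality is that of Kearns and Saul, proved in \cite{BK}. The second follows from $\operatorname{artanh}z\ge z+z^3/3$ on $[0,1)$.
\item[(F4)] Let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ with a full law, and put $M_n=\sum_{k\le n}Y_kY_k^\top$. Then $Y\in{\rm GDAN}$ if and only if $\max_{k\le n}Y_k^\top M_n^{-1}Y_k\to^P0$, and in that case $E|Y|<\infty$. See Maller \cite{Mal} and \cite[Theorem 1.2]{GG}.
\end{itemize}

\section{Method of moments estimator}\label{mme}

Put $Y=\psi(X)$ and $Y_k=\psi(X_k)$. The moment estimator solves $e(\widehat\theta_n)=\bar Y_n$. We may therefore replace $e(\widehat\theta_n)$ by $\bar Y_n$ in \eqref{stat}, and we take this as the definition when the equation has no solution. Thus $n\widehat\Sigma_n=\sum_k(Y_k-\bar Y_n)(Y_k-\bar Y_n)^\top$, and no assumption on the model is needed.

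If $\widehat\Sigma_n$ is nonsingular, the vectors $a_k=(n\widehat\Sigma_n)^{-1/2}(Y_k-\bar Y_n)$ satisfy
\begin{equation}\label{conf}
\sum_ka_k=0,\qquad\sum_ka_ka_k^\top=I,
\end{equation}
and ${\cal T}_n=\max_k|a_1+\cdots+a_k|^2$. We call any finite family satisfying \eqref{conf} a \emph{configuration}. Let $\alpha$ and $\beta$ be the largest and the second largest of the $|a_k|$, and let
\[
L=\sum_k|a_k|^3,\qquad S(t)=\sum_ka_kJ_k(t)=\sum_ka_k1\{U_k\le t\}.
\]
Since $\sum_k|a_k|^2=d$ and $a_ka_k^\top\le I$,
\begin{equation}\label{elem}
\alpha\le1,\qquad n^{-1/2}\le L\le d\alpha,\qquad0\le L-\alpha^3\le d\beta.
\end{equation}
If $\widehat\Sigma_n$ is singular, we set ${\cal T}_n=0$, $S=0$ and $L=\alpha=\beta=1$, so that \eqref{elem} remains true. The $U_k$ put the observations in a uniformly random order. Hence, for an i.i.d.\ sample,
\begin{equation}\label{repr}
{\cal T}_n\ \mbox{has the same law as}\ \|S\|^2.
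\end{equation}
This representation is classical in the theory of exchangeable increments; see Kallenberg \cite{Kal}.

For $k\in K\subset\{1,\ldots,n\}$, define the leverage
\[
h_k^K=\sup_g\frac{g(Y_k)^2}{\sum_{j\in K}g(Y_j)^2},
\]
where $g$ ranges over the affine functions and $0/0=0$. It decreases as $K$ grows. In the nonsingular case, the affine functions of $Y_j$ are the linear functions of $\tilde a_j=(n^{-1/2},a_j^\top)^\top$, and $\sum_j\tilde a_j\tilde a_j^\top$ is the identity. So the leverage in the whole sample is
\begin{equation}\label{lev}
h_k=|\tilde a_k|^2=n^{-1}+|a_k|^2.
\end{equation}

\section{Change point problem}\label{cpp}

We work under the null hypothesis
\begin{center}
$H_0$: {\em the observations $X_1,\ldots,X_n$ are i.i.d.},
\end{center}
and we study
\[
\Delta_n=\sup_{x\ge0}|P({\cal T}_n>x^2)-Q(x)|.
\]
The next three subsections prepare the proof of Theorem \ref{main}.

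\subsection{Exit probability of the Brownian bridge}\label{s1}

For $x>0$, $0<s\le1$, $y\in\BR^d$ and $A\ge0$, let
\[
u(s,y,A)=u_x(s,y,A)=P\Big(\sup_{0\le t\le1}|(1-t)y+\sqrt sA^{1/2}B(t)|>x\Big).
\]
This is the probability that a bridge from $y$ to $0$, with duration $s$ and diffusion matrix $A$, leaves the ball of radius $x$. It depends on $(s,A)$ only through $sA$, it is even in $y$, and $u_x(1,0,I)=Q(x)$.

Let ${\cal S}=\{A:I/4\le A\le2I\}$. For $A\in{\cal S}$ we have $u=1$ on $|y|\ge x$. On $(0,1]\times\{|y|\le x\}$ the function $u$ is smooth and solves the backward equation
\[
{\cal D}_Au=0,\qquad{\cal D}_A=\partial_s-P_A+s^{-1}y\cdot\nabla,\qquad P_A=\tfrac12\tr(AD^2).
\]
Here $\nabla$ and $D^k$ act on $y$. Put $x_0=2d$ and
\[
\ell=\ell_s=\frac{s}{x+1/x}.
\]
Note that $\ell\le s/2$, and that $x$, $1/x$ and $1/s$ are at most $1/\ell$. The symbol $\Omega$ denotes a function of the form
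\[
\Omega(s,y)=C\ell^{-m}\exp\Big\{-\frac{cs}{x^2}-\frac{cx(x-|y|)}{s}\Big\},\qquad|y|\le x,
\]
whose constants may change from line to line. A smooth function of $(s,y)$ is called \emph{regular} if it and each of its partial derivatives are $O(\Omega)$. The constants may depend on the order of the derivative, but not on $x$ or on $A\in{\cal S}$.

\begin{lemma}\label{pde}
Let $A,A+H\in{\cal S}$ and $|y|\le x$.
\begin{itemize}
\item[(i)] We have $u\le Ce^{-cx(x-|y|)/s}$ and $1-u\le Ce^{-cs/x^2}$, and $\nabla u$ is regular.
\item[(ii)] We have $u(s,y,A+H)=u(s,y,A)+\dot u(s,y,A)[H]+O(|H|^2\Omega)$, where $\dot u[H]$ is linear in $H$ with regular coefficients. The functions $u$, $\dot u$ and their derivatives in $y$ are continuous in $(s,y,A)$.
\item[(iii)] If $x\ge x_0$, then $|D^ku_x|\le C\ell^{-k}u_{x-\ell}$ for $k\le4$, and the outward normal derivative of $u_x$ on $|y|=x$, taken from inside, is at least $x/(2s)$.
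\end{itemize}
\end{lemma}

\begin{proof}
Let ${\cal N}=\{(s',y'):s-\ell^2\le s'\le s,\ |y'-y|\le\ell,\ |y'|\le x\}$. Rescale space by $\ell$ and time by $\ell^2$. The coefficients of ${\cal D}_A$ and their derivatives are then uniformly bounded on ${\cal N}$, and the ball has radius at least one. Suppose that ${\cal D}_Av=f$ and that $v$ is constant on the sphere. The local Schauder estimates \cite[Chapter IV, \S10]{LSU} give, for $k\ge2$,
\begin{equation}\label{sch}
\sum_{2i+j\le k}\ell^{2i+j}|\partial_s^iD^jv(s,y)|
\le C_k\sup_{\cal N}\Big(|v|+\sum_{2i+j\le k}\ell^{2+2i+j}|\partial_s^iD^jf|\Big).
\end{equation}
The supremum over ${\cal N}$ of a function $\Omega$ is bounded by another such function evaluated at $(s,y)$.

(i) Write $B(t)=(1-t)W(t/(1-t))$, with $W$ a Brownian motion. An exit requires $\sqrt{2s}\,|W(v)|>x-|y|+xv$ for some $v\ge0$. The formula for the crossing of a line, applied to each coordinate, gives the first bound.

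Let $y_r$ be the position of the bridge when the remaining time is $r\in[0,s]$, and let $F_r$ be the event that it has not left the ball by then. On $F_r$ the centered bridge stays in the ball of radius $2x$ during $[0,(s-r)/2]$. On $[0,s/2]$ it has a bounded density with respect to Brownian motion with the same diffusion matrix. Hence
\[
P(F_r)\le Ce^{-c(s-r)/x^2},
\]
and $r=0$ gives the second bound. Now apply \eqref{sch} to $u$ and to $1-u$, and take the geometric mean of the two estimates. This shows that $\nabla u$ is regular.

(ii) Define ${\cal G}_Af(s,y)=\int_0^sE[f(r,y_r);F_r]\,dr$. The vector $y_r$ is normal with mean $ry/s$ and covariance $r(1-r/s)A$. Put $\delta=x-r|y|/s$, so that $\delta\ge x(1-r/s)$. Then $x-|y_r|\ge\delta/2$ except with probability $Ce^{-cx\delta/r}$. Moreover $x\delta/r=x(x-|y|)/s+x^2(1/r-1/s)$. Taking a geometric mean with the bound on $P(F_r)$, we get
\begin{equation}\label{green}
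E[\Omega(r,y_r);F_r]\le C\ell_r^{-m}\exp\Big\{-\frac{cs}{x^2}-\frac{cx(x-|y|)}s-cx^2\Big(\frac1r-\frac1s\Big)\Big\}.
\end{equation}
Since $r^{-m}e^{-cx^2(1/r-1/s)}\le C(s^{-1}+x^{-2})^m$, the operator ${\cal G}_A$ preserves the property of being $O(\Omega)$. If $f$ is regular, then ${\cal G}_Af$ solves ${\cal D}_Av=f$ and vanishes on the sphere. By \eqref{sch} it is regular too.

Because ${\cal D}_{A+H}={\cal D}_A-P_H$, It\^o's formula gives, for regular $f$,
\[
u(\cdot,A+H)-u(\cdot,A)={\cal G}_{A+H}P_Hu(\cdot,A),\qquad
{\cal G}_{A+H}f-{\cal G}_Af={\cal G}_{A+H}P_H{\cal G}_Af.
\]
The terminal terms vanish as $r\downarrow0$, by (i) and \eqref{green}. Put $\dot u[H]={\cal G}_AP_Hu$. The remainder in (ii) is then ${\cal G}_{A+H}P_H\dot u[H]=O(|H|^2\Omega)$. The same identities show that replacing $A$ by $A+H$ changes $u$ and $\dot u$ by $|H|$ times a regular function. This proves the continuity.

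(iii) By convexity of the ball, $u$ is nondecreasing in $s$. By the triangle inequality,
\begin{equation}\label{shift}
u_x(s,y',A)\le u_{x-|y-y'|}(s,y,A)\qquad\mbox{if }|y-y'|<x.
\end{equation}
So $\sup_{\cal N}u_x\le u_{x-\ell}(s,y,A)$, and \eqref{sch} gives the first claim. The function $g=\exp\{(|y|^2-x^2)/(4s)\}$ equals one on the sphere and satisfies
\[
{\cal D}_Ag\ge\frac{x^2-s\tr A}{4s^2}\,g\ge0.
\]
Optional stopping gives $u\le g$, and the second claim follows.
\end{proof}

In the next lemma $u$ and its derivatives are evaluated at $(s,y,A)$ unless other arguments are shown. Define the cubic form
\[
\Theta[a]=\tfrac16D^3u[a,a,a]-s^{-1}a\cdot\nabla\dot u[aa^\top].
\]
It is odd in $y$, and $\Theta[a]=O(|a|^3\Omega)$.

\begin{lemma}\label{taylor}
Let $I/2\le A\le2I$, $|y|\le x$ and $|a|\le\ell$. Let $y^*$ be the point of the ball nearest to $y+a$. Put $\zeta=(|y+a|-x)^+$ and $\nu=x^{-1}y^*\cdot\nabla u(s,y^*,A)$. Then
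\begin{align}
u(s,y+a,A-aa^\top/s)={}&u+a\cdot\nabla u+\tfrac12D^2u[a,a]-s^{-1}\dot u[aa^\top]\nonumber\\
&+\Theta[a]-\zeta\nu+O\big((|a|^4+\zeta|a|)\Omega\big).\label{t1}
\end{align}
If $x\ge x_0$ and $|a|\le c\ell$, with $c$ small enough, then
\begin{equation}\label{t2}
u(s,y+a,A)\le u+a\cdot\nabla u+\tfrac12D^2u[a,a]+\tfrac16D^3u[a,a,a]+C(|a|/\ell)^4u_{x-2\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Put $H=-aa^\top/s$. Then $|H|\le1/4$, so $A+H\in{\cal S}$. Let $p(b)$ be the sum of the Taylor polynomials at $y$, in the increment $b$, of $u$ to degree three and of $\dot u[H]$ to degree one. Put $a^*=y^*-y$, so that $|a^*|\le|a|$ and $a-a^*=\zeta y^*/x$. By Lemma \ref{pde},
\[
u(s,y+a,A+H)=u(s,y^*,A+H)=p(a^*)+O(|a|^4\Omega).
\]
For $|b|\le|a|$ we have $\nabla p(b)=\nabla u(s,y^*,A)+O(|a|\Omega)$. Hence $p(a^*)=p(a)-\zeta\nu+O(\zeta|a|\Omega)$, which gives \eqref{t1}.

For \eqref{t2}, repeat the argument with $H=0$, using Lemma \ref{pde}(iii) and \eqref{shift} to bound the derivatives. The boundary term becomes $-\zeta\{\nu+O(|a|\ell^{-2})\}$. It is nonpositive for small $c$, because $\nu\ge1/(4\ell)$ when $\zeta>0$.
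\end{proof}

\subsection{Approximation for a given sample}\label{s2}

In this subsection the configuration is deterministic. Put $\Lambda=\log(1/L)$ and $t_*=1-\Lambda^{-4}$. For the moment we assume that
\begin{equation}\label{range}
L\le L_0,\qquad1/\Lambda\le x\le\Lambda,
\end{equation}
where $L_0$ is small and depends only on $d$. Since $\alpha\le L^{1/3}$, we may then assume that $\alpha\le\ell_s/12$ for all $s\ge(1-t_*)/2$.

Let $({\cal F}_t)$ be the filtration of the processes $1\{U_i\le t\}$, with the usual conditions. The intensities of these processes are $w_i(t)=1\{U_i>t\}/(1-t)$, and the $w_i$ are independent martingales. We have
\begin{equation}\label{drift}
\sum_iw_i(t)a_i=-\frac{S(t)}{1-t}.
\end{equation}
Put $A(t)=\sum_iw_i(t)a_ia_i^\top$, and let $A^0(t)$ be the same sum restricted to $|a_i|\le4L$. Then $A(0)=I$ and $A^0(0)\ge3I/4$. Let $\kappa$ be the infimum of the times at which one of the inequalities $A(t)\le2I$ and $A^0(t)\ge I/2$ fails. Finally, set
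\[
Z(t)=|S(t)|-x,\qquad\tau_x=\inf\{t:Z(t)>0\},\qquad\bar\tau=\tau_x\wedge\kappa\wedge t_*.
\]

\begin{lemma}\label{est}
Under \eqref{range}, the following statements hold.
\begin{itemize}
\item[(i)] The event $\{\kappa\le t_*\}\cup\{\sup_{t\ge t_*}|S(t)|>x/2\}$ has probability $O(L^2)$.
\item[(ii)] $E[\Omega(1-t,S(t));t<\bar\tau]\le C$ for all $t<1$.
\item[(iii)] $E[Z^+(\bar\tau)\,\Omega(1-\bar\tau,S(\bar\tau-))]\le CL$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The maximal form of Hoeffding's inequality, applied to the entries of $A$ and $A^0$, gives
\[
P(\kappa\le t_*)\le C\exp\Big\{-\frac{c}{\Lambda^8\sum_i|a_i|^4}\Big\}=O(L^2).
\]
Next, for $t\le t_*$ and $s=1-t$,
\begin{equation}\label{tail}
P\Big(\sup_{v\ge t}|S(v)|>x/2\Big)\le Ce^{-cx^2/s}.
\end{equation}
Indeed, if $s\le1/2$, reverse time and apply the maximal form of Bernstein's inequality to the martingale $N(v)=S(v)/(1-v)$ on $[0,s]$. Its terminal value is a sum of independent terms bounded by $2\alpha$, with total variance at most $2ds$, and $x\alpha\le s$. If $s>1/2$, use this bound on both halves of $[0,1]$. At $t=t_*$ we have $x^2/s\ge\Lambda^2$, which proves (i).

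(ii) We first show that
\begin{equation}\label{surv}
P(\bar\tau>t)\le Ce^{-ct/x^2}.
\end{equation}
It suffices to consider $x\le1/8$ and $t<1/2$. Before $\bar\tau\wedge\frac12$, the drift of $|S|^2$ is $\tr A-2|S|^2/(1-t)\ge1/4$. Also $|S|\le2x$ up to time $\bar\tau$. Hence $E[(\bar\tau\wedge\frac12-v)^+\mid{\cal F}_v]\le16x^2$. Markov's inequality on successive intervals of length $32x^2$ gives \eqref{surv}.

Put $q=x^{-2}+x^2/s$. Split the expectation in (ii) according to whether $|S(t)|>x/2$. By \eqref{tail}, \eqref{surv} and their geometric mean, it is at most $C\ell_s^{-m}e^{-cq}$. This is bounded, because $1/\ell_s\le2q^{5/2}$.

(iii) Let $t_j=1-2^{-j}$. Fix $j\ge0$ with $t_j<t_*$, and now put $s=2^{-j-1}$. Define
\[
\sigma=\inf\{t\ge t_j:|S(t)|>x/2\},\qquad\tau'=\bar\tau\wedge t_{j+1},\qquad F=\{\sigma<\tau'\},
\]
and let $p=P(F)$ and $M=E[Z^+(\tau');F]$.

Let $\phi(z)=e^z$ for $z\le1$ and $\phi(z)=ez$ for $z>1$. This function is increasing and convex, and $\phi(z)\le1+ez^+$. Take $4L\le h\le s/(12x)$. We have $|S+a_i|\ge|S|+b_i$, where $b_i$ is the component of $a_i$ in the direction of $S$ (any fixed direction if $S=0$). Use convexity for the indices with $|a_i|>4L$. For the others use $e^z\ge1+z+z^2/3$ on $[-1,1]$. By \eqref{drift}, the drift of $\phi(Z/h)$ before $\tau'$ is at least
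\[
e^{Z/h}\Big(\frac1h\sum_iw_ib_i+\frac1{3h^2}\sum_{|a_i|\le4L}w_ib_i^2\Big)
\ge e^{Z/h}\Big(-\frac x{sh}+\frac1{6h^2}\Big)\ge\frac{e^{Z/h}}{12h^2}.
\]
Optional stopping therefore gives
\begin{equation}\label{occ}
E\Big[\int_\sigma^{\tau'}1\{Z(t)\ge-h\}\,dt;F\Big]\le C(h^2p+hM).
\end{equation}
The jump $a_i$ has intensity at most $1/s$. It can cause an exit only when $Z\ge-|a_i|$, and the overshoot is then at most $|a_i|$. For any $h_0\ge4L$, \eqref{occ} with $h=|a_i|$ yields
\[
M\le h_0p+\frac{C_1}s\sum_{|a_i|>h_0}(|a_i|^3p+|a_i|^2M)
\le h_0p+\frac{C_1Lp}s+\frac{C_1L}{sh_0}M,
\]
where $C_1\ge1$. The choice $h_0=2C_1L/s$ gives $M\le CLp/s$.

By \eqref{tail} and \eqref{surv}, $p\le C\exp\{-ct_j/x^2-cx^2/s\}$. If $\bar\tau\in(t_j,t_{j+1}]$ and $Z^+(\bar\tau)>0$, then $F$ occurs, because $\alpha<x/2$. So this interval contributes at most $CL\ell_s^{-m}e^{-cq}\le CLs$ to (iii). Summation over $j$ completes the proof.
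\end{proof}

\begin{lemma}\label{upper}
For every configuration, $\sup_{x\ge0}|P(\|S\|>x)-Q(x)|\le CL$.
\end{lemma}

\begin{proof}
Assume \eqref{range} first, and let $\Gamma(t)=u_x(1-t,S(t),A(t))$. Then $\Gamma(0)=Q(x)$, and $\Gamma(\bar\tau)=1$ if $\bar\tau=\tau_x$. If $\bar\tau<\tau_x$, then outside the event of Lemma \ref{est}(i) we have $\|S\|\le x$ and, by Lemma \ref{pde}(i), $\Gamma(\bar\tau)\le Ce^{-c\Lambda^2}$. Thus
\[
E\Gamma(\bar\tau)=P(\|S\|>x)+O(L^2).
\]
Both $S(t)$ and $(1-t)A(t)$ are constant between jumps, and hence so is $\Gamma$. Its jump at $U_i\le\bar\tau$ is given by \eqref{t1} with $a=a_i$ and $s=1-U_i$. Since $u$ depends on $(s,A)$ through $sA$, we have $\dot u[A]=s\partial_su$. So, by \eqref{drift}, the terms of order one and two cancel in the compensator of $\Gamma$:
\[
\sum_iw_i\big(a_i\cdot\nabla u+\tfrac12D^2u[a_i,a_i]-s^{-1}\dot u[a_ia_i^\top]\big)=-{\cal D}_Au=0.
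\]
The terms containing $\zeta$ occur only at the jump that leaves the ball. We bound the remainders by Lemma \ref{est}(ii) and (iii), absorbing $w_i\le1/s$ into $\Omega$. Since $\sum_i|a_i|^4\le\alpha L$ and $L^2\le d\alpha L$, we obtain
\begin{equation}\label{exp}
P(\|S\|>x)-Q(x)=\sum_iE\int_0^{\bar\tau}w_i\Theta[a_i]\,dt-E[Z^+(\bar\tau)\nu]+O(\alpha L).
\end{equation}
Here $\Theta$ is evaluated at $(1-t,S(t),A(t))$, and $\nu=O(\Omega)$ corresponds to the exit jump. By Lemma \ref{est}, both main terms are $O(L)$.

By Lemma \ref{pde}(i), $Q(\Lambda)$ and $1-Q(1/\Lambda)$ are $O(L^2)$. Monotonicity therefore extends the bound to all $x$. For $L>L_0$ the bound is trivial.
\end{proof}

A \emph{cutoff} is a nondecreasing $C^1$ function $f$ on $[0,\infty)$ that vanishes on $[0,x_0]$ and equals one for large arguments. Put
\[
D_f=Ef(\|B\|)-Ef(\|S\|)=\int\{Q(x)-P(\|S\|>x)\}\,df(x).
\]

\begin{lemma}\label{small}
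For each cutoff $f$ there are $\gamma_f,\varepsilon_f>0$ such that $D_f\ge\gamma_fL$ for every configuration with $\alpha\le\varepsilon_f$.
\end{lemma}

\begin{proof}
In this proof the constants may depend on $f$, and limits are taken as $\alpha\to0$. We show that the first term of \eqref{exp} is negligible and that the second has order $L$ on average over $x$.

Fix $x>0$ and $t<1$. Take a sequence of configurations and indices $i$ with $a_i/|a_i|\to v$. Weighting by $w_i(t)$ is the same as conditioning on $U_i>t$. Under this conditioning $S\to^dB$ by (F2), since one summand is negligible. Also $A(t)\to^PI$, and the probability of $\kappa\le t$ tends to zero. The law of $\sup_{[0,t]}|B|$ has no atom at $x$, so the continuity in Lemma \ref{pde}(ii) gives
\[
E\big[w_i\Theta[a_i/|a_i|];t<\bar\tau\big]\to E\Big[\Theta(1-t,B(t),I)[v];\sup_{[0,t]}|B|\le x\Big]=0.
\]
The limit vanishes because $\Theta$ is odd in $y$. The left side is bounded, by Lemma \ref{est}(ii). Dominated convergence and compactness of the sphere show that the first term of \eqref{exp} is $o(L)$ for each $x$. It is also $O(L)$ uniformly on the support of $df$. On that support $\nu\ge1$ at an exit, by Lemma \ref{pde}(iii). Using Lemma \ref{est}(i) to remove $\kappa$, we get
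\begin{equation}\label{DR}
D_f\ge\int R(x)\,df(x)-o(L),\qquad R(x)=E[|S(\tau_x)|-x;\tau_x\le\tfrac12].
\end{equation}

Choose $x_1<x_2<x_3$ with $f'>0$ on $[x_1,x_3]$. Fix $x\in[x_2,x_3]$ and an index with $b=|a_i|>0$. Put $x'=x-b/8$ and $\sigma=\tau_{x'}$. For small $\alpha$ we have $x'\ge x_1\ge2$. The event
\[
F=\{\sigma\le\tfrac14,\ \sigma<U_i,\ S(\sigma)\cdot a_i\ge|S(\sigma)|b/2\}\in{\cal F}_\sigma
\]
occurs if $U_i>1/4$ and $|S(t)-4(x_3+1)ta_i/b|<1/4$ on $[0,1/4]$. By (F2) and the support of the bridge, $P(F)\ge p>0$ for small $\alpha$, uniformly in $i$ and $x$. By Markov's inequality, the event $F'=F\cap\{|S(\sigma)|\le x'+b/16\}$ has probability at least $p-16R(x')/b$.

With $N=S/(1-t)$ we have
\[
S(t)-S(\sigma)=(1-t)(N(t)-N(\sigma))-(t-\sigma)N(\sigma).
\]
The total predictable variation of $N$ grows at rate at most $8d$ on $[0,1/2]$, and $|N(\sigma)|\le2x_3$ on $F'$. By Doob's inequality there is a fixed $\eta\in(0,1/4)$ such that, on $F'$ and given ${\cal F}_\sigma$, with probability at least $1/2$
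\[
|S(t)-S(\sigma)|\le b/16\qquad\mbox{for }\sigma\le t\le\sigma+\eta b^2.
\]
During such an interval the jump $a_i$ does not occur, so $w_i\ge1$. Moreover $t<\tau_x$ and $|S(t)+a_i|\ge x'-b/16+b/2\ge x+b/4$. The compensation formula now gives
\begin{align*}
R(x)&=\sum_iE\int_0^{\tau_x\wedge1/2}w_i\,(|S(t)+a_i|-x)^+dt\\
&\ge\frac\eta8\sum_i\big\{p|a_i|^3-16|a_i|^2R(x-|a_i|/8)\big\}.
\end{align*}
Integrating over $[x_2,x_3]$, we find that $(1+2\eta d)\int_{x_1}^{x_3}R(x)\,dx\ge\eta p(x_3-x_2)L/8$. Together with \eqref{DR}, this proves the lemma.
\end{proof}

\subsection{The effect of large observations}\label{s3}

For $\lambda\ge1$ and $r\ge0$, put
\[
\Phi_\lambda(r)=Ee^{\lambda r\vartheta_1},\qquad\Psi(r)=E\exp\{r|\vartheta_1|-r^2\vartheta_1^2/8\}.
\]
The function $\Phi_\lambda$ is increasing. The function $\Psi$ is bounded and continuous, and it tends to zero at infinity.

\begin{lemma}\label{mgf}
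For every configuration and all sufficiently large $\lambda$, depending only on $d$,
\[
E\Phi_\lambda(\|S\|)\le C\lambda e^{\lambda^2/8}\Psi(\lambda\alpha),\qquad
E\Phi_\lambda(\|B\|)\ge c\lambda e^{\lambda^2/8}.
\]
\end{lemma}

\begin{proof}
Let $V=\sum_ic_iJ_i$, with real $c_i$. Put $v=\sum_ic_i^2$ and $\gamma=\sqrt{1+v}$. We claim that
\begin{equation}\label{one}
E\exp\{\sup_tV(t)\}\le C\gamma e^{v/8}.
\end{equation}
By time reversal it suffices to treat $[0,1/2]$. Divide it into $\lceil\gamma^2\rceil$ intervals of equal length $\delta$, and let $[t_0,t_1]$ be one of them. On it the increments of the martingale $N=V/(1-t)$ have conditional variance at most $8v\delta\le4$. Chebyshev's inequality at the first passage time gives
\[
P\Big(\sup_{[t_0,t_1]}N>y\Big)\le2P(N(t_1)\ge y-4),\qquad y\in\BR.
\]
On this interval $V\le(1-t_0)N^+$, and $(1-t_0)/(1-t_1)\le1+2\delta$. By (F3),
\[
E\exp\Big\{\sup_{[t_0,t_1]}V\Big\}\le1+CEe^{(1-t_0)N(t_1)}\le1+Ce^{v/8}e^{-\gamma^2(t_1-1/2)^2/8}.
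\]
Summing over the intervals proves \eqref{one}.

Suppose that $|a_1|=\alpha$, and take $\vartheta$ independent of $S$. Then
\[
E\Phi_\lambda(\|S\|)\le E\exp\Big\{\lambda|\vartheta\cdot a_1|+\sup_t\sum_{i\ge2}\lambda(\vartheta\cdot a_i)J_i(t)\Big\}.
\]
Given $\vartheta$, apply \eqref{one} with $v=\lambda^2\{1-(\vartheta\cdot a_1)^2\}$. This gives the first bound.

For the second, $\Phi_\lambda'(x)\ge c\lambda(\lambda x)^{-(d-1)/2}e^{\lambda x}$ when $\lambda x$ is large. Integrate $\Phi_\lambda'Q$ over $[\lambda/4,\lambda/4+1]$ and use (F1).
\end{proof}

Next we consider a single large observation. Fix a unit vector $v$. For $0\le r\le1$, put
\[
B_r=(I-r^2vv^\top)^{1/2}B,\qquad S_r=B_r+rvJ,\qquad d_f(r)=Ef(\|B\|)-Ef(\|S_r\|).
\]
The function $d_f$ is continuous and does not depend on $v$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $x\ge x_0$ define the cutoff $f_x(z)=\chi(z^2-x^2)$, and let
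\[
\delta_x(r)=d_{f_x}(r)/Q(x).
\]

\begin{lemma}\label{jump}
\begin{itemize}
\item[(i)] There is $C_0$ such that $\delta_x(r)\ge-C_0(rx)^4$ whenever $x$ is large enough and $rx\le1$.
\item[(ii)] For each $\varepsilon>0$ there are $c(\varepsilon),x(\varepsilon)>0$ such that $\delta_x(r)\ge c(\varepsilon)$ whenever $x\ge x(\varepsilon)$ and $rx\ge\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $z\in[x,\sqrt{x^2+1}]$. Put $a=\pm rv$, $A=I-aa^\top$, $u=u_z(\cdot,\cdot,A)$ and $s=1-t$. The scale $\ell$ is computed at the level $z$, so $cs/x\le\ell\le1/x$.

Before time $U$, the process $B_r+aJ$ equals $B^a(t)=B_r(t)-at$. From time $U$ on, it is a bridge to zero with diffusion matrix $A$. Let $\tau^a$ and $\tau^0$ be the exit times of $B^a$ and $B_r$ from the ball of radius $z$. Put $g(t)=Eu(1-t\wedge\tau^a,B^a(t\wedge\tau^a))$. The drift of $B^a$ is $-(B^a+a)/s$, so It\^o's formula gives
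\[
sg'(t)=-E[a\cdot\nabla u(s,B^a(t));\tau^a>t].
\]
Condition on $U=t$ and use $\int_0^1g=g(0)+\int_0^1(1-t)g'$. We obtain
\begin{equation}\label{id}
P(\|S_r\|>z)-P(\|B_r\|>z)=\int_0^1E[R_a(s,B^a(t));\tau^a>t]\,dt,
\end{equation}
where $R_a(s,y)=u(s,y+a)-u(s,y)-a\cdot\nabla u(s,y)$. The left side is the same for both signs of $a$.

Let $q(s)=P(\sup_{[1-s,1]}|B|>x-2/x)$. Since $|B_r|\le|B|$, the Markov property gives $Eu_{z'}(s,B_r(t),A)\le q(s)$ for $z'\ge x-2/x$. We claim that the average of the integrand of \eqref{id} over the two signs is at most
\begin{equation}\label{av}
\tfrac12E[D^2u(s,B_r(t))[a,a];\tau^0>t]+C(r/\ell)^4q(s).
\end{equation}
Suppose first that $r\le c\ell$, with $c$ as in \eqref{t2}. On $[0,t]$ the law of $B^a$ has a density with respect to that of $B_r$. At a path with endpoint $|y|\le z$, this density equals
\[
\exp\Big\{-\frac{a^\top A^{-1}y}s-\frac{t\,a^\top A^{-1}a}{2s}\Big\}=1-\frac{a^\top A^{-1}y}s+O(r^2/\ell^2).
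\]
The linear term is $O(r/\ell)$. Multiply the bound \eqref{t2} for $R_a$ by this density. The cubic terms are odd in $a$ and cancel in the average. Lemma \ref{pde}(iii) bounds the higher order terms, and \eqref{av} follows.

Suppose now that $r>c\ell$. Use $R_a\le u(s,y+a)+r|\nabla u|$, Lemma \ref{pde}(iii) and \eqref{shift}. The integrand is then at most $C(1+r/\ell)q(s)$, and the first term of \eqref{av} has modulus at most $C(r/\ell)^2q(s)$. So \eqref{av} holds in this case too.

By (F1) and a Gaussian tail bound, $q(s)\le C\min\{Q(x),e^{-cx^2/s}\}$. We use the second bound for $s$ below a small constant and the first otherwise, and find that $\int_0^1s^{-4}q(s)\,ds\le CQ(x)$. The first term of \eqref{av} integrates to ${\cal G}_AP_{aa^\top}u(1,0)=\dot u_z(1,0,A)[aa^\top]$. For $0\le h\le1$ define
\[
T_h=\sup_t\{|B(t)|^2-h(v\cdot B(t))^2\},
\]
\[
G(h)=E\chi(T_h-x^2)=\int u_z(1,0,I-hvv^\top)\,df_x(z).
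\]
Integrating \eqref{id} against $df_x(z)$ and using Lemma \ref{pde}(ii), we get
\[
Ef_x(\|S_r\|)\le G(r^2)-r^2G'(r^2)+C(rx)^4Q(x).
\]
The function $h\mapsto T_h$ is convex, nonincreasing and $T_0$-Lipschitz. Since $\chi$ is nondecreasing and $\chi''$ is bounded, the function
\[
h\mapsto\chi(T_h-x^2)+Ch^2T_0^21\{T_0>x^2\}
\]
is convex. By (F1), $E[T_0^2;T_0>x^2]\le Cx^4Q(x)$. Hence $G(h)-hG'(h)\le G(0)+Ch^2x^4Q(x)$ at $h=r^2$. Since $G(0)=Ef_x(\|B\|)$, this proves (i).

(ii) We use the identity
\begin{equation}\label{rot}
|S_r(t)|^2=|B(t)|^2+J(t)^2-\big(r\,v\cdot B(t)-\sqrt{1-r^2}\,J(t)\big)^2.
\end{equation}
Let $z\to\infty$ and $rz\to\rho\in(0,\infty]$. By \eqref{rot}, $|S_r(t)|>z$ is possible only on the set $K=\{t:|B(t)|^2>z^2-1\}$. We condition on the event $\{\|B\|^2>z^2-1\}$. By (F1) its probability is asymptotic to $e^2Q(z)$, and $\xi=\|B\|^2-z^2+1$ is asymptotically exponential with rate $2$. Let $\vartheta$ be the direction of $B$ at the first time its norm is maximal. By orthogonal invariance $\vartheta$ is uniform, and $\xi,\vartheta,U$ are independent.

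A path that vanishes at $0$ and $1$ and has norm at least one at $t$ has energy at least $1/(2t(1-t))$. So among such paths with supremum norm at least one, the least energy is $2$. It is attained only by the paths $2\min(t,1-t)w$ with $|w|=1$. Schilder's theorem therefore gives, in conditional probability,
\[
\sup_t|B(t)/z-2\min(t,1-t)\vartheta|\to0.
\]
In particular $K$ shrinks to $\{1/2\}$. By \eqref{rot}, $\|S_r\|>z$ implies
\[
\xi\ge\inf_{t\in K}\Big\{1-J(t)^2+\big(r\,v\cdot B(t)-\sqrt{1-r^2}\,J(t)\big)^2\Big\}.
\]
If $\rho=\infty$, the right side tends to infinity in probability, so $P(\|S_r\|>z)=o(Q(z))$. If $\rho<\infty$, it equals $\frac34+(\rho\,v\cdot\vartheta-J(\frac12))^2+o_P(1)$. As $J(\frac12)=\pm\frac12$ with equal probabilities,
\[
\limsup\frac{P(\|S_r\|>z)}{Q(z)}\le E\big[e^{-2\rho^2\vartheta_1^2}\cosh(2\rho\vartheta_1)\big]<1,
\]
because $\cosh y<e^{y^2/2}$ for $y\ne0$.

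By a subsequence argument there is $c_\varepsilon>0$ such that $P(\|S_r\|>z)\le(1-c_\varepsilon)Q(z)$ for all large $z$ and all $r$ with $rz\ge\varepsilon$. Thus $d_{f_x}(r)\ge c_\varepsilon Q(\sqrt{x^2+1})$, and (F1) gives (ii).
\end{proof}

The last lemma concerns the random sample. Comparing a self-normalized sample with independent subsamples is an idea used in \cite{GGM,GG,WZ}.

\begin{lemma}\label{two}
Under $H_0$, for $n\ge2$ and $0<\varepsilon<1$, we have $P(\beta>\varepsilon)\le C\varepsilon^{-8}(EL)^2$.
\end{lemma}

\begin{proof}
Split the indices into fixed sets $K_1,K_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Call $K\in\{K_1,K_2\}$ \emph{bad} if its observations lie in an affine hyperplane, or if $h_k^K>\varepsilon^2$ for some $k\in K$.

If $\widehat\Sigma_n$ is singular, both sets are bad. If it is nonsingular and $\beta>\varepsilon$, then by \eqref{lev} two observations have leverage above $\varepsilon^2$. Given the unordered sample, they fall in different sets with probability at least $1/2$, and then both sets are bad. By independence,
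\[
P(\beta>\varepsilon)\le2P(K_1\mbox{ is bad})P(K_2\mbox{ is bad}).
\]
Given a nonsingular unordered sample, the matrix $\sum_{k\in K}\tilde a_k\tilde a_k^\top$ has mean at least $I/3$. Its entries have variance at most $\sum_{k\le n}h_k^2\le CL$. So it is at least $I/4$, except with probability $CL$. In that case $h_k^K\le4h_k$, and $K$ can be bad only if $\sum_{k\le n}h_k^2>\varepsilon^4/16$. The singular samples have probability at most $EL$. Markov's inequality now gives $P(K\mbox{ is bad})\le C\varepsilon^{-4}EL$.
\end{proof}

\subsection{Exact accuracy under the null hypothesis}\label{s4}

We can now prove the main result. Put
\[
{\cal L}_n=EL=E\Big[\sum_{k=1}^n|a_k|^3;\det\widehat\Sigma_n>0\Big]+P(\det\widehat\Sigma_n=0).
\]

\begin{theorem}\label{main}
For each $d\ge1$ there are constants $0<c_d\le C_d<\infty$ such that, under $H_0$, for every distribution of $\psi(X)$ on $\BR^d$ and every $n\ge2$,
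\[
c_d\,{\cal L}_n\ \le\ \sup_{x\ge0}\Big|P({\cal T}_n\le x)-P\Big(\sup_{t\in[0,1]}|B(t)|^2\le x\Big)\Big|\ \le\ C_d\,{\cal L}_n.
\]
In particular, $\Delta_n\ge c_dn^{-1/2}$ for every distribution.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{repr} and Lemma \ref{upper}, applied conditionally on the data. The last assertion follows from the lower bound and \eqref{elem}.

Suppose that the lower bound fails. Then there is a sequence of distributions and sample sizes along which $\Delta_n/{\cal L}_n\to0$. All limits below are taken along this sequence. Since ${\cal L}_n\le d$, we have $\Delta_n\to0$. Passing to a subsequence, we may assume that $\alpha\to^d\alpha_\infty$. We may also assume that the probability measures $E[L;\alpha\in dr]/{\cal L}_n$ converge weakly to a probability measure $\mu$ on $[0,1]$.

\emph{Step 1: ${\cal L}_n\to0$.} For large $\lambda$, let
\[
\rho_\lambda=E[\Phi_\lambda(\|S\|)\mid X_1,\ldots,X_n]\big/E\Phi_\lambda(\|B\|).
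\]
Lemma \ref{mgf} gives $\rho_\lambda\le C\Psi(\lambda\alpha)$. This also holds for singular samples, since $\Psi(\lambda)\ge e^{-\lambda^2/8}$. As $\Phi_\lambda^2\le\Phi_{2\lambda}$, the same lemma shows that $\Phi_\lambda(\|S\|)$ is uniformly integrable over all configurations. Hence $\Delta_n\to0$ implies $E\rho_\lambda\to1$. Also, by (F2), $\rho_\lambda\to1$ uniformly as $\alpha\to0$. Skorohod's representation and Fatou's lemma give
\[
1\le P(\alpha_\infty=0)+CE[\Psi(\lambda\alpha_\infty);\alpha_\infty>0].
\]
Letting $\lambda\to\infty$, we get $\alpha_\infty=0$ almost surely. By \eqref{elem}, ${\cal L}_n\to0$.

\emph{Step 2: an inequality for $\mu$.} Fix a cutoff $f$, and compute $D_f$ conditionally on the data. Then $|ED_f|\le\Delta_n=o({\cal L}_n)$. Take $0<\varepsilon<\min(1,\varepsilon_f)$ with $\mu\{\varepsilon\}=0$. By Lemma \ref{small},
\[
\liminf E[D_f;\alpha\le\varepsilon]/{\cal L}_n\ge\gamma_f\,\mu[0,\varepsilon].
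\]
Apply (F2) to all the vectors of a configuration except the largest, and use \eqref{elem}. This shows that on $\{\alpha>\varepsilon\}$ the difference $D_f/L-d_f(\alpha)/\alpha^3$ tends to zero uniformly as $\beta\to0$. This difference is bounded by $2\varepsilon^{-3}$. By Lemma \ref{two} and Step 1, $P(\beta>\varepsilon')=o({\cal L}_n)$ for every $\varepsilon'>0$. Therefore
\[
E[D_f;\alpha>\varepsilon]/{\cal L}_n\to\int_{(\varepsilon,1]}d_f(r)r^{-3}\mu(dr).
\]
Adding the two parts, we obtain
\begin{equation}\label{key}
\gamma_f\,\mu[0,\varepsilon]+\int_{(\varepsilon,1]}d_f(r)r^{-3}\mu(dr)\le0.
\end{equation}

\emph{Step 3: the contradiction.} Take $f=f_x$ with $x$ large. By Lemma \ref{jump}, $\delta_x(r)r^{-3}$ is bounded below in $r$. Letting $\varepsilon\to0$ in \eqref{key}, Fatou's lemma gives
\begin{equation}\label{key2}
\int_{(0,1]}\delta_x(r)r^{-3}\mu(dr)\le0\qquad\mbox{for all large }x.
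\end{equation}
With the constants of Lemma \ref{jump}, put $\varepsilon_0=\min\{1,c(1)/(6C_0)\}$. Choose $x_*\ge\max\{x(1),x(\varepsilon_0)\}$ so large that Lemma \ref{jump}(i) and \eqref{key2} hold for $x\ge x_*$. Let
\[
W(r)=r^{-3}\int_{x_*}^\infty\delta_x(r)x^{-4}dx.
\]
The integrand can be negative only for $x<\varepsilon_0/r$, where it is at least $-C_0r^4$. So its negative part contributes at most $C_0\varepsilon_0$ to $W(r)$ in absolute value. If $r<1/x_*$, the range $x\ge1/r$ contributes at least $c(1)/3$, and thus $W(r)\ge c(1)/6$. If $r\ge1/x_*$, the integrand is positive throughout. Hence $W>0$ on $(0,1]$.

The bound on the negative part justifies Fubini's theorem, and \eqref{key2} gives $\int_{(0,1]}W\,d\mu\le0$. Thus $\mu(0,1]=0$ and $\mu\{0\}=1$. Now \eqref{key} reads $\gamma_f\le0$, which is a contradiction.
\end{proof}

For a fixed distribution, the theorem can be expressed through moments and tails.

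\begin{theorem}\label{cor}
Assume $H_0$, and let $Y=\psi(X)$ have a fixed full law.
\begin{itemize}
\item[(i)] The convergence \eqref{limit} holds if and only if $Y\in{\rm GDAN}$.
\item[(ii)] If $Y$ has finite covariance matrix $\Sigma$, then
\[
\Delta_n\le C_d\,n^{-1/2}E|\Sigma^{-1/2}(Y-EY)|^3.
\]
Moreover, with constants depending on the law of $Y$,
\[
\Delta_n\asymp b_n:=nE\min\{1,n^{-3/2}|Y|^3\}.
\]
\item[(iii)] $\sum_n\Delta_n/n<\infty$ if and only if $E|Y|^2<\infty$.
\item[(iv)] $\Delta_n=O(n^{-1/2})$ if and only if $E|Y|^3<\infty$. For $2<p<3$, $\Delta_n=O(n^{1-p/2})$ if and only if $P(|Y|>y)=O(y^{-p})$. The constants here may depend on the law.
\end{itemize}
\end{theorem}

\begin{proof}
Both ${\cal T}_n$ and $L$ are invariant under invertible affine maps of $Y$.

(i) As $Q$ is continuous, \eqref{limit} is equivalent to $\Delta_n\to0$. By Theorem \ref{main} and \eqref{elem}, this is equivalent to $\alpha\to^P0$. For nonsingular samples $Y_k^\top M_n^{-1}Y_k\le h_k$, so \eqref{lev} and (F4) give the necessity of GDAN.

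Conversely, let $Y\in{\rm GDAN}$ and assume $EY=0$. By truncation and the strong law, the least eigenvalue of $M_n/n$ is eventually bounded away from zero. Hence $n\bar Y_n^\top M_n^{-1}\bar Y_n\to0$ almost surely, and eventually $n\widehat\Sigma_n=M_n-n\bar Y_n\bar Y_n^\top\ge M_n/2$. Then $\alpha^2\le4\max_kY_k^\top M_n^{-1}Y_k+o(1)$, which tends to zero in probability by (F4).

(ii) We may assume that $EY=0$ and $\Sigma=I$. This changes $b_n$ only by a bounded factor, because $\sqrt n\,b_n$ is bounded away from zero. We have $\widehat\Sigma_n=M_n/n-\bar Y_n\bar Y_n^\top$. The von Bahr--Esseen inequality with exponent $3/2$ and Chebyshev's inequality show that $\widehat\Sigma_n\ge I/2$, except with probability $Cn^{-1/2}E|Y|^3$. Since $E|Y_k-\bar Y_n|^3\le8E|Y|^3$, the first bound follows.

For the second assertion, let the constants depend on the law. We have
\[
n\widehat\Sigma_n\ge\tfrac12\sum_{j\le n/2}(Y_{2j}-Y_{2j-1})(Y_{2j}-Y_{2j-1})^\top.
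\]
Truncate the summands at a large fixed level and use Chebyshev's inequality. Then $\widehat\Sigma_n\ge cI$ except with probability $C/n$, and in that case $|a_k|\le\min\{1,Cn^{-1/2}(|Y_k|+|\bar Y_n|)\}$. Also $nE\min\{1,n^{-3/2}|\bar Y_n|^3\}\le E|\bar Y_n|^2=d/n$. Thus ${\cal L}_n\le Cb_n$.

Let $V_k$ be the square of a fixed coordinate of $Y_k$. With $0/0=0$, relations \eqref{lev} and \eqref{elem} give $\sum_k(V_k/\sum_jV_j)^{3/2}\le CL$. This is trivial for singular samples. So, for any law,
\begin{equation}\label{coord}
{\cal L}_n\ge cn\,E\Big(\frac{V_n}{V_1+\cdots+V_n}\Big)^{3/2}.
\end{equation}
In the present case $\sum_{j<n}V_j\le2n$ with probability at least $1/2$, independently of $V_n$. Summing \eqref{coord} over the coordinates gives ${\cal L}_n\ge cb_n$.

(iii) If $E|Y|^2<\infty$, then $\sum_nb_n/n\le C(1+E|Y|^2)$, and (ii) applies. Conversely, suppose that the series converges and that $EV=\infty$ for some squared coordinate $V$. By \eqref{coord}, $\sum_nP(V_n>\sum_{j<n}V_j)<\infty$. Put $g(y)=E\min(V,y)$. Markov's inequality gives $P(\sum_{j<n}V_j\ge y)\le(n-1)g(y)/y$. Conditioning on $V_n$ and summing over $n$, we conclude that $E[V/g(V);V>1]<\infty$.

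However, $g(y)$ and $y/g(y)$ are nondecreasing, so $V/g(V)\ge\min(V,y)/g(y)$ for $V,y>0$. Hence, for every $K\ge1$,
\[
E[V/g(V);V>K]\ge\lim_{y\to\infty}\frac{g(y)-K}{g(y)}=1.
\]
This contradicts the integrability just obtained.

(iv) Each of the conditions implies $E|Y|^2<\infty$, directly or by (iii), so $\Delta_n\asymp b_n$. The first claim holds because $\sqrt n\,b_n=E\min\{n^{3/2},|Y|^3\}$ increases to $E|Y|^3$. The second follows from
\[
nP(|Y|>\sqrt n)\le b_n=3n^{-1/2}\int_0^{\sqrt n}y^2P(|Y|>y)\,dy.\qedhere
\]
\end{proof}

\section{Examples}\label{ex}

Take $\psi(x)=(x,x^2)^\top$. In the Gamma model studied in \cite{NN}, all moments are finite. Theorem \ref{cor} gives $\Delta_n\asymp n^{-1/2}$ for each value of the parameter.

Consider next the inverse Gamma model, with density
\[
\frac{\lambda^\gamma}{\Gamma(\gamma)}x^{-\gamma-1}e^{-\lambda/x},\qquad x>0.
\]
The moment equations are defined for $\gamma>2$, and $P(|Y|>y)\asymp y^{-\gamma/2}$. The moment assumption of \cite{NN} requires $\gamma>4$. In that range Theorem \ref{cor}(ii) gives
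\[
\Delta_n\asymp
\begin{cases}
n^{-1/2},&\gamma>6,\\
n^{-1/2}\log n,&\gamma=6,\\
n^{1-\gamma/4},&4<\gamma<6.
\end{cases}
\]
For $\gamma=4$, the diagonal entries of $\widehat\Sigma_n$ have exact orders $1$ and $\log n$ in probability. The off-diagonal entry is $O_P(1)$, and $\max_kX_k=O_P(n^{1/4})$. So $\alpha\to^P0$, and \eqref{limit} holds although the variance of $X^2$ is infinite.

For $2<\gamma<4$, both $\max_kX_k^4$ and $\sum_kX_k^4$ have exact order $n^{4/\gamma}$ in probability. By \eqref{coord} and Theorem \ref{main}, $\Delta_n$ stays bounded away from zero. In this range the Brownian bridge approximation fails along every subsequence.

\end{document}
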